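# Position: The Stability Bound for Spectral GNNs Is a Statement about Sums over Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) bound the variation of a polynomial spectral GNN by a degree-normalized tree mover's distance. Their proof follows hidden states through a hierarchy of transport plans.

We make two points about this theorem. (1) It has a much shorter proof. Each pooled power of the propagation matrix is a sum over the leaves of one tree, and a one-line induction shows that leaf sums are Lipschitz. (2) Its printed statement lacks a hypothesis, and fails for tanh on a six-node path. The bound holds for all graphs, filters and readouts exactly when the feature encoder is positively homogeneous, as it is for ReLU.

Thus **the short proof gives the published inequality, with its constant, for every encoder for which it is true**. For all other Lipschitz activations and bounded features, the same argument applies after one constant coordinate is added to the features used in the distance.

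## 1. Introduction

Guo et al. (2025) argue that stability limits how expressive a spectral filter can usefully be. The main theorem proved in their paper is a Lipschitz bound for the whole network (their Theorem 4.8, in sharper form Theorem D.5). Their bound on generalization under distribution shift rests on it. We examine two issues:

- **The length of the argument.** Must the proof track message passing layer by layer? The distance only inspects leaves, and the network is linear between its encoder and its readout.

- **The range of the statement.** Is a Lipschitz activation enough? The distance divides by degrees before the encoder is applied, while the network divides afterwards.

For **issue 1**, Section 3 reduces the theorem to one identity and one use of the triangle inequality per induction step. The complete proof is Appendix A.1, and it invokes no outside result. For **issue 2**, Section 4 refutes the printed statement, shows that our added hypothesis is necessary, and gives a replacement for the remaining activations.

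## 2. Background

### 2.1. Polynomial Spectral GNNs

**Graph.** A graph $\mathcal G$ is finite and undirected and has no isolated node, so that $\mathbf P=\mathbf D^{-1}\mathbf A$ is defined. Node $v$ carries a row vector $\mathbf x_v\in\mathbb R^d$, and these rows form $\mathbf X$. Unless stated otherwise, norms are Euclidean for vectors and operator norms for matrices.

**Network.** Let the activation $\sigma$ be $K_\sigma$-Lipschitz, let the readout $\phi$ be $K_\phi$-Lipschitz, and let $\mathbf W_1,\mathbf W_2\in\mathbb R^{d\times d}$. The *encoder*
$$f(\mathbf x)=\sigma(\sigma(\mathbf x\mathbf W_1)\mathbf W_2)$$
is Lipschitz with constant $K_\sigma^2\|\mathbf W_1\|\|\mathbf W_2\|$. With $f$ applied to each row, the network of Guo et al. (2025, Eq. 6) is
$$h(\mathcal G)=\phi\Big(\sum_{k=0}^K\alpha_k\,\mathbf 1^\top\mathbf P^kf(\mathbf X)\Big).\tag{1}$$

**Homogeneity.** We call $f$ *positively homogeneous* if $f(t\mathbf x)=tf(\mathbf x)$ for all $\mathbf x$ and all $t\ge0$. This holds for all weights when $\sigma$ is ReLU, leaky ReLU or the identity.

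### 2.2. The Modified Tree Mover's Distance

The tree mover's distance (TMD) is due to Chuang & Jegelka (2022). The version of Guo et al. ignores the features of internal nodes, so we label only leaves.

**Trees.** A tree of height $0$ is a leaf, which we identify with its vector label. A tree of height $j\ge1$ is a finite multiset of trees of height $j-1$, its children. The *blank* tree is the zero vector at height $0$ and the empty multiset at greater heights.

**Definition 2.1** (Tree distance). For leaves, $\mathrm{TD}(\mathbf y,\mathbf y')=\|\mathbf y-\mathbf y'\|$. For trees $T,T'$ of equal positive height, pad the shorter list of children with blanks, obtaining $T_1,\dots,T_m$ and $T'_1,\dots,T'_m$. Then
$$\mathrm{TD}(T,T')=\min_\gamma\sum_{i,j}\gamma_{ij}\,\mathrm{TD}(T_i,T'_j),$$
where $\gamma$ ranges over nonnegative $m\times m$ matrices whose row and column sums are all $1$.

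**Walks.** For a walk $\omega=(v_0,\dots,v_k)$, put
$$p_\omega=\prod_{i=0}^{k-1}\frac1{\deg v_i},\qquad \mathbf x_\omega=\mathbf x_{v_k}.$$
Arrange the walks with at most $k$ steps in a tree $F_k(\mathcal G)$. The children of the root are the nodes of $\mathcal G$, and the children of a walk are its one-step extensions. The leaves are the $k$-step walks, and leaf $\omega$ has label $p_\omega\mathbf x_\omega$.

**Definition 2.2** (Modified TMD). $\mathrm{TMD}^{k+1}(\mathcal G_a,\mathcal G_b)=\mathrm{TD}\big(F_k(\mathcal G_a),F_k(\mathcal G_b)\big)$.

*Remark* 2.3. These are Definitions D.3 and D.4 of Guo et al. The children of our root are their depth-$(k+1)$ computation trees. The number $1/p_\omega$ is their $d^*$, computed in the whole computation tree as in their Eq. (20).

## 3. On the Proof of the Stability Bound

### 3.1. The Concern

A natural first attempt is to show by induction that node embeddings are Lipschitz in the nodes' computation trees. With normalization, that hypothesis does not apply at the next level. The subtree below a neighbor of $v$ is the neighbor's own tree *divided by* $\deg v$, and the divisors differ between the two graphs.

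Guo et al. (2025, Appendix D.1) instead unroll the network. They introduce hidden states and a family of transport plans at each level. They then carry two growing products of degrees through a $(K+1)$-fold nested sum, which is finally identified with the TMD. We know of no other proof of their bound.

### 3.2. Previous Discussions

**Message-passing networks.** Chuang & Jegelka (2022) proved the original TMD bound, for GIN. Davidson & Dym (2025, Theorem F.2) treat general Lipschitz aggregations by induction over layers. Both results concern the unmodified distance. Chen et al. (2023), Böker et al. (2023) and Vasileiou et al. (2024) obtain Lipschitz bounds for normalized aggregation under other pseudometrics. The last of these also describes the TMD in terms of a whole forest of computation trees.

**Sums over multisets.** The inequality in our induction step is the elementary half of Kantorovich duality (Villani, 2009), and Guo et al. also use it at each level of their expansion. Nikolentzos & Skianis (2025) show that summation is $1$-Lipschitz for the zero-padded matching distance, and that bias terms in an encoder can destroy Lipschitz continuity. We claim no novelty for this inequality. Our simplification is the reduction after which nothing else is needed.

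### 3.3. Stability from Leaf Sums

**Theorem 3.1** (Guo et al., 2025, Theorems D.5 and 4.8, with the hypothesis corrected). *If $f$ is positively homogeneous, then for all graphs $\mathcal G_a,\mathcal G_b$ and all real coefficients $\alpha_k$,*
$$\|h(\mathcal G_a)-h(\mathcal G_b)\|\le\|\mathbf W_1\|\|\mathbf W_2\|K_\phi K_\sigma^2\sum_{k=0}^K|\alpha_k|\,\mathrm{TMD}^{k+1}(\mathcal G_a,\mathcal G_b).\tag{2}$$
*In particular, if $\|\mathbf W_1\|,\|\mathbf W_2\|\le c_W$, then*
$$\|h(\mathcal G_a)-h(\mathcal G_b)\|\le c_W^2K_\phi K_\sigma^2\Big(\max_k|\alpha_k|\Big)\sum_{k=0}^K\mathrm{TMD}^{k+1}(\mathcal G_a,\mathcal G_b).\tag{3}$$

The proof has two independent steps.

1. The sum of $f$ over the leaves of a tree is Lipschitz for $\mathrm{TD}$. This step involves no graph and no degree.
2. For the tree $F_k(\mathcal G)$, that sum equals $\mathbf 1^\top\mathbf P^kf(\mathbf X)$. This step involves one graph and no transport.

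Because degrees and transport plans never appear together, the hidden states and nested sums disappear. Pooling is the top level of the tree and needs no separate treatment.

*Remark* 3.2. Equality is possible in (2). Take $d=1$, ReLU, unit weights, $\phi=\mathrm{id}$ and $\alpha_k\ge0$. On one $n$-node graph, compare all-one features with all-zero features. The left side is $n\sum_k\alpha_k$, and matching each walk with itself gives $\mathrm{TMD}^{k+1}\le\sum_\omega p_\omega=n$.

## 4. On the Role of the Activation

### 4.1. The Concern

Guo et al. state (2) and (3) for every Lipschitz $\sigma$. The second inequality in their Eq. (20) uses
$$\|pf(\mathbf x)-qf(\mathbf y)\|\le K_\sigma^2\|\mathbf W_1\|\|\mathbf W_2\|\,\|p\mathbf x-q\mathbf y\|,$$
which does not follow from Lipschitz continuity when $p\ne q$. The conclusion can fail too.

**Example 4.1.** On the six-node path, let $\mathcal G_a$ have scalar features $(0,1,0,0,0,2)$ and let $\mathcal G_b$ have $(1,0,0,2,0,0)$. These agree as multisets, so $\mathrm{TMD}^1=0$. In $F_1$, the leaf labels below each node are:

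| Node | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathcal G_a$ | $1$ | $0,0$ | $\frac12,0$ | $0,0$ | $0,1$ | $0$ |
| $\mathcal G_b$ | $0$ | $\frac12,0$ | $0,1$ | $0,0$ | $1,0$ | $0$ |

The rows agree up to reordering and padding with zeros, so $\mathrm{TMD}^2=0$. Take $\sigma=\tanh$, unit weights, $\phi=\mathrm{id}$, $K=1$ and $(\alpha_0,\alpha_1)=(0,1)$. The right sides of (2) and (3) vanish, yet
$$h(\mathcal G_a)-h(\mathcal G_b)=\big(\tfrac32f(1)+\tfrac12f(2)\big)-\big(\tfrac12f(1)+f(2)\big)=f(1)-\tfrac12f(2)\approx0.269.$$

*Remark* 4.2. One might read $d^*$ as being reset to $1$ in each subtree, which would leave the labels unnormalized. The bound then fails even for $\sigma=\mathrm{id}$. With the other choices as above, the five-node paths with features $(0,1,0,0,0)$ and $(0,0,1,0,0)$ would be at distance zero, with outputs $3/2$ and $1$.

### 4.2. Necessity of Homogeneity

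The failure affects every non-homogeneous encoder, and a larger constant cannot cure it.

**Theorem 4.3.** *Fix $\sigma,\mathbf W_1,\mathbf W_2$, and suppose that $f$ is not positively homogeneous. Let $K=1$ and $(\alpha_0,\alpha_1)=(0,1)$. There are a coordinate projection $\phi$ and connected graphs $\mathcal G_a,\mathcal G_b$ such that*
$$\mathrm{TMD}^1(\mathcal G_a,\mathcal G_b)=\mathrm{TMD}^2(\mathcal G_a,\mathcal G_b)=0\quad\text{and}\quad h(\mathcal G_a)\ne h(\mathcal G_b).$$

Together, Theorems 3.1 and 4.3 show that each of (2) and (3) holds for all graphs, filters and readouts if and only if $f$ is positively homogeneous.

### 4.3. Stability for General Lipschitz Activations

A label $p_\omega\mathbf x_\omega$ does not determine its two factors, and a general encoder needs both. One extra coordinate supplies them. Let $\mathcal G^\lambda$ be $\mathcal G$ with features $(\mathbf x_v,\lambda)$, measured in the norm $\|(\mathbf y,s)\|=\|\mathbf y\|+|s|$.

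**Theorem 4.4.** *Let $\sigma$ be any $K_\sigma$-Lipschitz activation. Suppose that $\|\mathbf W_1\|,\|\mathbf W_2\|\le c_W$ and that all node features have norm at most $c_X$, where $K_\sigma,c_W,c_X>0$. Put*
$$\lambda=2c_X+\frac{(1+c_WK_\sigma)\|\sigma(\mathbf 0)\|}{c_W^2K_\sigma^2}.$$
*Then*
$$\|h(\mathcal G_a)-h(\mathcal G_b)\|\le c_W^2K_\phi K_\sigma^2\sum_{k=0}^K|\alpha_k|\,\mathrm{TMD}^{k+1}(\mathcal G_a^\lambda,\mathcal G_b^\lambda).$$

*Remark* 4.5. The network still receives the original features. A single $\lambda$ serves all admissible weights, so the distance is fixed across the hypothesis class. For tanh, $\lambda=2c_X$.

## 5. Conclusion

The stability bound follows from writing the pooled output as a combination of leaf sums. Positive homogeneity is what permits this rewriting, and it is also necessary for the bound.

## 6. Alternative Views

One may regard homogeneity as an implicit assumption of Guo et al., since ReLU is the customary activation. On that view, Theorem 3.1 is their theorem with a shorter proof. One may instead regard arbitrary activations as essential. Then the distance has to change, and Theorem 4.4 gives one way to change it. In both cases the bound retains the dependence on $|\alpha_k|$ that their discussion uses.

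## References

Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.

Chen, S., Lim, S., Mémoli, F., Wan, Z., and Wang, Y. The Weisfeiler-Lehman distance: Reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.

Chuang, C.-Y. and Jegelka, S. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

Davidson, Y. and Dym, N. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

Guo, Y., Tang, H., Ma, J., Xu, H., and Wei, Z. Position: Spectral GNNs rely less on graph Fourier basis than conceived. *ICML*, PMLR 267:81471–81493, 2025.

Nikolentzos, G. and Skianis, K. On the Lipschitz continuity of set aggregation functions and neural networks for sets. arXiv:2505.24403, 2025.

Vasileiou, A., Finkelshtein, B., Geerts, F., Levie, R., and Morris, C. Covered forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.

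Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

# A. Proof

## A.1. Proof of Theorem 3.1

Write $S_g(T)$ for the sum of a function $g$ over the leaf labels of $T$.

**Lemma A.1.** *Let $g$ be $L$-Lipschitz on a set of vectors containing $\mathbf 0$, with $g(\mathbf 0)=\mathbf 0$. For trees $T,T'$ of equal height with labels in that set,*
$$\|S_g(T)-S_g(T')\|\le L\,\mathrm{TD}(T,T').$$

*Proof.* At height $0$ this is the hypothesis. At greater heights, $S_g$ is additive over children and vanishes on blanks. An optimal $\gamma$ in Definition 2.1 has unit row and column sums, so by induction
$$\|S_g(T)-S_g(T')\|=\Big\|\sum_{i,j}\gamma_{ij}\big(S_g(T_i)-S_g(T'_j)\big)\Big\|\le L\sum_{i,j}\gamma_{ij}\,\mathrm{TD}(T_i,T'_j)=L\,\mathrm{TD}(T,T').\qquad\square$$

Expanding $\mathbf P^k$ over $k$-step walks and using homogeneity gives
$$\mathbf 1^\top\mathbf P^kf(\mathbf X)=\sum_\omega p_\omega f(\mathbf x_\omega)=\sum_\omega f(p_\omega\mathbf x_\omega)=S_f(F_k(\mathcal G)).\tag{4}$$
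Hence, by (1),
$$\|h(\mathcal G_a)-h(\mathcal G_b)\|\le K_\phi\sum_{k=0}^K|\alpha_k|\,\big\|S_f(F_k(\mathcal G_a))-S_f(F_k(\mathcal G_b))\big\|.\tag{5}$$
Homogeneity also gives $f(\mathbf 0)=\mathbf 0$. Lemma A.1 with $L=K_\sigma^2\|\mathbf W_1\|\|\mathbf W_2\|$ now yields (2), and (3) follows. $\blacksquare$

## A.2. Proof of Theorem 4.3

Put
$$M(\mathcal G)=\mathbf 1^\top\mathbf Pf(\mathbf X)=\sum_v\frac1{\deg v}\sum_{u\sim v}f(\mathbf x_u).$$
We prove the contrapositive. Assume that $M(\mathcal G_a)=M(\mathcal G_b)$ for all connected graphs with $\mathrm{TMD}^1=\mathrm{TMD}^2=0$.

The paths on two and three nodes with zero features form such a pair. Thus $2f(\mathbf 0)=3f(\mathbf 0)$, and $f(\mathbf 0)=\mathbf 0$.

Next fix $\mathbf x\neq\mathbf 0$ and an integer $m\ge1$. Start from a path $a,s,t,b$ with features $\mathbf x,\mathbf 0,\mathbf 0,m\mathbf x$, and add nodes with zero features:

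- For $\mathcal G_a$, add a node $c$ adjacent only to $a$.
- For $\mathcal G_b$, add a node $c$ adjacent to $b$ and to $m-1$ further new nodes.

Both graphs have the nonzero features $\mathbf x$ and $m\mathbf x$, so $\mathrm{TMD}^1=0$.

In both trees $F_1$, only $s$, $t$ and $c$ have a nonzero leaf below them. Each has exactly one, labeled $\mathbf x/2$, $m\mathbf x/2$ and $\mathbf x$ respectively. Match these three subtrees by name, and match the remaining subtrees and blanks arbitrarily. Every matched pair is at distance zero, so $\mathrm{TMD}^2=0$.

The terms of $M$ at $s$ and $t$ cancel between the two graphs, which leaves
$$\mathbf 0=M(\mathcal G_a)-M(\mathcal G_b)=f(\mathbf x)-\tfrac1mf(m\mathbf x).$$
Therefore $f(\frac mn\mathbf x)=mf(\frac1n\mathbf x)=\frac mnf(\mathbf x)$ for all positive integers $m,n$. By continuity, $f$ is positively homogeneous. $\blacksquare$

## A.3. Proof of Theorem 4.4

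Let $L=c_W^2K_\sigma^2$, so that $f$ is $L$-Lipschitz. We have $\|f(\mathbf 0)\|\le(1+c_WK_\sigma)\|\sigma(\mathbf 0)\|$. Hence, for $\|\mathbf x\|\le c_X$,
$$L\|\mathbf x\|+\|f(\mathbf x)\|\le2Lc_X+\|f(\mathbf 0)\|\le L\lambda.$$

For $p\ge0$ and $\|\mathbf x\|\le c_X$, define $g(p\mathbf x,p\lambda)=pf(\mathbf x)$. This is the perspective construction of convex analysis. It is well defined because $\lambda>0$, and it vanishes at the origin. Using $q(\mathbf x-\mathbf y)=(p\mathbf x-q\mathbf y)-(p-q)\mathbf x$, we obtain
$$
\begin{aligned}
\|pf(\mathbf x)-qf(\mathbf y)\|
&\le Lq\|\mathbf x-\mathbf y\|+|p-q|\,\|f(\mathbf x)\|\\
&\le L\|p\mathbf x-q\mathbf y\|+|p-q|\big(L\|\mathbf x\|+\|f(\mathbf x)\|\big)\\
&\le L\big(\|p\mathbf x-q\mathbf y\|+|p\lambda-q\lambda|\big).
\end{aligned}
$$
So $g$ is $L$-Lipschitz.

The first equality in (4) holds for every $f$, and it gives $\mathbf 1^\top\mathbf P^kf(\mathbf X)=S_g(F_k(\mathcal G^\lambda))$. Thus (5) holds with $S_g(F_k(\mathcal G^\lambda))$ in place of $S_f(F_k(\mathcal G))$, and Lemma A.1 completes the proof. $\blacksquare$
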